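\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}

\begin{document}
\title{Push-sum with transmission failures:\\ a short proof of exponential convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{push-sum} algorithm computes averages using one-way messages. Gerencs\'er and Hendrickx showed that it still reaches consensus exponentially fast, almost surely, when messages can be lost. Here the transmissions are independent and identically distributed, and the edges that can deliver a message form a strongly connected graph. We give a short, self-contained proof of this theorem. The spread of the estimates contracts by an amount that is linear in the normalized weights, so the weights disappear on taking an expectation. We also derive their description of the final value and, for two symmetric nodes, their lower bound and a sharper upper bound on the expected quadratic error.
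\end{abstract}

\section{Introduction}
\label{sec:intro}

A basic task in distributed computation is to average measurements held by the nodes of a network. When communication is directed and asynchronous, this can be done by the \emph{push-sum algorithm} \cite{KDG,BBTTV}. Each node holds a value and a weight, passes on equal fractions of both, and uses their ratio as its estimate of the average.

A lost message destroys part of the total value and of the total weight. The loss can be repaired if the nodes keep additional variables \cite{VHD}. Gerencs\'er and Hendrickx \cite{GH} studied the algorithm without any repair, and proved that the ratios still converge exponentially fast to a common, random limit. The difficulty is that the weights may become arbitrarily unbalanced, and a light node has almost no influence on a heavy one.

We know of two ways of handling this difficulty. The proof in \cite{GH} waits for the currently heaviest node to broadcast along a spanning tree. A double induction bounds the values and weights during such a broadcast. The broadcast events are dependent, so they are thinned by auxiliary randomness before the law of large numbers is applied.

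The other way is through the theory of positive matrices. One waits for a product of updates with all entries positive, and uses the fact that it contracts a projective metric \cite{Bir,EN}. For random products this is carried out in \cite{Hen}, and concisely in \cite[Propositions 2.1 and 3.1]{CDM}. The work then lies in the properties of the metric and of its contraction coefficient. Combined with Oseledets' theorem, this approach identifies the sharp rate for push-sum as a gap between Lyapunov exponents \cite{GG,GS}.

In this work we average over the source of the broadcast. Every node contributes to the contraction in proportion to its share of the total weight. The expected factor of proportionality has the same positive lower bound at all nodes, and the shares add up to one. It is therefore irrelevant how the weight is distributed. This proves Theorem~\ref{thm:convergence} without selecting a heaviest node, counting events or introducing a projective metric.

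The ingredients have the following origins. The nested convex hulls and the spanning tree come from \cite{GH}. Turning nonnegative matrix products into stochastic ones is standard, see for instance \cite{CN}. Our contraction inequality is the classical argument of Markov and Doeblin. Its weighted scalar form was used for nonlinear filters by Chigansky and Liptser \cite[(3.8)]{CL}, who then control the weights by a separate law of large numbers. Our contribution is the observation that, for push-sum, one expectation removes the weights from this inequality.

We also give short proofs of the other theorems of \cite{GH}. Theorem~\ref{thm:final} describes the final value, and Theorems~\ref{thm:lower} and~\ref{thm:upper} bound its error for two symmetric nodes. The last of these improves the original bound.

Section~\ref{sec:algorithm} defines the process and Section~\ref{sec:results} states the results. Convergence is proved in Section~\ref{subsec:convergence}, and the rest of Section~\ref{sec:invariance} treats the final value. Section~\ref{sec:bounds} deals with two nodes, and Section~\ref{sec:conclusions} concludes.

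\section{The push-sum algorithm}
\label{sec:algorithm}

Fix a directed graph without loops on $n\ge2$ nodes, a probability distribution $\pi$ on its edges, and a failure probability $p_e$ for each edge $e$. Node $i$ has a given \emph{initial measurement} $x_i(0)\in\mR^d$. We write $|\cdot|$ for any norm on $\mR^d$.

\begin{definition}[\cite{GH}]
\label{def:pushsum}
The \emph{push-sum algorithm with transmission failures} starts from the values $x_i(0)$ and the weights $w_i(0)=1$. At each step, independently of the past, an edge $e=(i,j)$ is drawn from $\pi$, and its message is lost ($\chi=0$) with probability $p_e$ and delivered ($\chi=1$) otherwise. Then
\begin{align*}
x_i(t+1)&=x_i(t)/2, & x_j(t+1)&=x_j(t)+\chi\,x_i(t)/2,\\
w_i(t+1)&=w_i(t)/2, & w_j(t+1)&=w_j(t)+\chi\,w_i(t)/2,
\end{align*}
and the other nodes keep their variables.
\end{definition}

Call an edge \emph{usable} if $\pi_e(1-p_e)>0$, and let $\eta>0$ be the smallest value of $\pi_e(1-p_e)$ on a usable edge. We assume throughout that the usable edges form a strongly connected graph on the $n$ nodes. This covers the setting of \cite{GH}, a strongly connected graph whose edges can all carry messages.

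In matrix form the algorithm reads
\[
x(t)=A_t\,x(t-1),\qquad w(t)=A_t\,w(t-1).
\]
The matrices $A_1,A_2,\dots$ are i.i.d.\ and nonnegative, with diagonal entries at least $1/2$ and column sums at most $1$. Hence all weights stay positive, and the total weight $W(t)=\sum_i w_i(t)$ never increases.

\section{Results}
\label{sec:results}

\subsection{Convergence and error bounds}

The main result is \cite[Theorem 3]{GH}, which asserts that for some $q>1$ the limit superior of the sequence in \eqref{eq:main} is at most $1$. We prove it in a slightly stronger form.

\begin{theorem}
\label{thm:convergence}
Suppose the usable edges form a strongly connected graph, and let $\gamma=(\eta/2)^{n-1}$. There is a random point $x^*$ in the convex hull of $x_1(0),\dots,x_n(0)$ such that, whenever $1<q<(1-\gamma)^{-1/(n-1)}$,
\begin{equation}
\label{eq:main}
\lim_{t\to\infty}\left|\frac{x_i(t)}{w_i(t)}-x^*\right|q^t=0\qquad\text{a.s., for all } i.
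\end{equation}
\end{theorem}

The next statement combines \cite[Theorems 4 and 14]{GH}. For a nonzero, nonnegative row vector $v$, write $N(v)=v/\|v\|_1$.

\begin{theorem}
\label{thm:final}
Under the same assumption, $x^*=\sum_i\tau_ix_i(0)$ almost surely, where $\tau$ is a random probability row vector that does not depend on $x(0)$. Its distribution $\mu$ satisfies, for every Borel set $B$,
\begin{equation}
\label{eq:invariance}
\mu(B)=\mE\,\mu\big(\{v: N(vA_1)\in B\}\big).
\end{equation}
\end{theorem}

Following \cite{GH}, we measure the deviation from the true average by
\[
R=\mE\Big(n\sum_{i=1}^n(\tau_i-1/n)^2\Big).
\]
By \emph{two symmetric nodes} we mean that $n=2$, each of the two edges is drawn with probability $1/2$, and both have failure probability $p$. The following lower bound is \cite[Theorem 5]{GH}.

\begin{theorem}
\label{thm:lower}
For two symmetric nodes with $0<p<1$, and $\phi=(1-\sqrt{1-p^2})/p$,
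\[
R\ge\phi-4(1-\phi)\sum_{k=1}^\infty\frac{(2\phi)^k}{(2^k+1)^2}
\ge\phi-\frac89\phi(1-\phi)-\frac{2\phi^2(1-\phi)}{2-\phi}.
\]
\end{theorem}

\begin{theorem}
\label{thm:upper}
For two symmetric nodes with $0\le p<1$,
\[
R\le\frac{p}{4-3p}.
\]
\end{theorem}

\subsection{Comparison with the earlier bounds}

The shorter proof loses nothing in the rate. The argument of \cite{GH} gives every $q>1$ below $(1-2^{-n})^{-\alpha/(n-1)}$, for a constant $\alpha\le\eta^{n-1}$. Theorem~\ref{thm:convergence} covers this range, because
\[
-\alpha\log(1-2^{-n})\le\alpha\,2^{-(n-1)}\le\gamma\le-\log(1-\gamma).
\]

The upper bound of \cite[Theorem 6]{GH} is
\begin{align*}
R&\le\frac{p(1-p)^2}{3+p}+\frac{p\,(18+23p+50p^2-41p^3)}{25(1+p^2)}\\
&=p+\frac{4p(1-p)(1+4p+41p^2+4p^3)}{25(3+p)(1+p^2)}.
\end{align*}
Since $p/(4-3p)\le p$, it follows from Theorem~\ref{thm:upper}.

\section{Convergence and the invariance relation}
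\label{sec:invariance}

\subsection{Convergence}
\label{subsec:convergence}

\begin{proof}[Proof of Theorem~\ref{thm:convergence}]
Let $K(t)$ be the convex hull of the ratios $r_i(t)=x_i(t)/w_i(t)$, and let $D(t)$ be its diameter. For $L\ge1$ and $P=A_{t+L}\cdots A_{t+1}$ we have
\begin{equation}
\label{eq:convex}
r_i(t+L)=\sum_j\frac{P_{ij}\,w_j(t)}{w_i(t+L)}\;r_j(t).
\end{equation}
This is a convex combination, so the sets $K(t)$ decrease. From now on take $L=n-1$, and let $c_j=\min_iP_{ij}$.

\medskip\noindent
\textbf{Claim 1.} $\displaystyle D(t+L)\le\Big(1-\sum_jc_j\frac{w_j(t)}{W(t)}\Big)D(t)$.

\smallskip
Since $w_i(t+L)\le W(t)$, the coefficient of $r_j(t)$ in \eqref{eq:convex} is at least $b_j=c_jw_j(t)/W(t)$, whatever $i$ is. So all the new ratios lie in the convex set
\[
\sum_jb_jr_j(t)+\Big(1-\sum_jb_j\Big)K(t),
\]
whose diameter is $(1-\sum_jb_j)D(t)$.

\medskip\noindent
\textbf{Claim 2.} \emph{$\mE c_j\ge\gamma$ for every $j$.}

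\smallskip
Column $j$ of $P$ records where a unit mass placed at $j$ is found after the $L$ steps. Fix a spanning tree of usable edges directed away from $j$, and list its $L$ edges in breadth-first order. With probability at least $\eta^L$, the steps are successful transmissions along this list. In that case, after $s$ steps each of the $s+1$ nodes reached holds at least $2^{-s}$, because a sender keeps one half and delivers the other. So $c_j\ge2^{-L}$ on this event, and $\mE c_j\ge(\eta/2)^L$.

\medskip
Now take expectations in Claim 1. The $c_j$ are independent of the state at time $t$, and the shares $w_j(t)/W(t)$ sum to $1$. Claim 2 therefore gives
\[
\mE D(t+L)\le(1-\gamma)\,\mE D(t),
\qquad\text{hence}\qquad
\mE D(t)\le(1-\gamma)^{\lfloor t/L\rfloor}D(0).
\]
For $q$ as in the theorem, $\sum_tq^tD(t)$ thus has finite expectation, so $q^tD(t)\to0$ almost surely. The nested compact sets $K(t)$ then shrink to a single point $x^*=\lim_t r_1(t)\in K(0)$, and $|r_i(t)-x^*|\le D(t)$ for all $i$.
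\end{proof}

The matrix $P$ in this proof is never strictly positive, since some node receives nothing during $n-1$ steps. Its projective contraction coefficient is therefore always $1$ \cite[Proposition 2.1(vi)]{CDM}. That coefficient takes the worst case over the weights after the matrix is known. Here the weights are fixed before the matrix is drawn, which is why a single pass along a tree suffices.

\subsection{Final values and their distribution}

\begin{proof}[Proof of Theorem~\ref{thm:final}]
Let $u(t)$ be the first row of $A_t\cdots A_1$. Then $w_1(t)=\|u(t)\|_1$, so
\[
r_1(t)=\sum_jN(u(t))_j\,x_j(0).
\]
Apply Theorem~\ref{thm:convergence} with the standard basis of $\mR^n$ as measurements. It shows that $\tau=\lim_tN(u(t))$ exists almost surely and is a probability vector. For arbitrary measurements, passing to the limit above gives $x^*=\sum_j\tau_jx_j(0)$.

As in \cite{GH}, we now split off the first step. Let $u'(t)$ be the first row of $A_t\cdots A_2$, and let $\tau'=\lim_tN(u'(t))$. Then $\tau'$ has distribution $\mu$ and is independent of $A_1$. From $u(t)=u'(t)A_1$ we get $N(u(t))=N\big(N(u'(t))A_1\big)$. Since $A_1$ has positive diagonal, $\tau'A_1\ne0$, and continuity gives
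\begin{equation}
\label{eq:firststep}
\tau=N(\tau'A_1)\qquad\text{a.s.}
\end{equation}
Conditioning on $A_1$ yields \eqref{eq:invariance}.
\end{proof}

\section{Proof of error bounds for two agents}
\label{sec:bounds}

\subsection{Invariance relation for two agents}

For two symmetric nodes put $Z=\tau_1-\tau_2\in[-1,1]$, so that $R=\mE Z^2$. A failed transmission by node $i$ acts on $\tau'$ in \eqref{eq:firststep} by halving its $i$th coordinate. A successful one replaces that coordinate by $(\tau_1'+\tau_2')/2=1/2$. Given $\tau'=\big(\frac{1+z}2,\frac{1-z}2\big)$, normalizing therefore gives
\begin{equation}
\label{eq:two}
Z=\begin{cases}
\dfrac{z}{2\pm z}&\text{with probability $(1-p)/2$ for each sign},\\[2ex]
\dfrac{3z\pm1}{3\pm z}&\text{with probability $p/2$ for each sign}.
\end{cases}
\end{equation}

\subsection{Lower bound}

We follow \cite{GH} in discarding the successful transmissions and using a dyadic scale. Working with tail probabilities reduces the rest to a maximum principle.

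\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $S\in[1,\infty]$ be the ratio of the larger to the smaller coordinate of $\tau$, and define $S'$ from $\tau'$ in the same way. Halving the smaller coordinate of $\tau'$ (the first, in case of a tie) gives $S=2S'$. Halving the other gives $S\ge S'/2$. Each has probability $p/2$ given $\tau'$, so the numbers $a_k=\mP(S\ge2^k)$ satisfy
\[
a_0=1,\qquad a_k\ge\frac p2(a_{k-1}+a_{k+1})\quad(k\ge1).
\]
The sequence $\phi^k$ satisfies these relations with equality, and $0<\phi<1$. Hence $\delta=\sup_{k\ge0}(\phi^k-a_k)\in[0,1]$ obeys $\delta\le p\delta$. It follows that $\delta=0$, that is, $a_k\ge\phi^k$ for all $k$.

We have $Z^2=g(S)$, where $g(s)=1-4s/(s+1)^2$ increases from $g(1)=0$ to $g(\infty)=1$. Therefore
\[
R\ge\sum_{k\ge1}\big(g(2^k)-g(2^{k-1})\big)a_k
\ge(1-\phi)\sum_{k\ge1}\phi^kg(2^k),
\]
which is the first bound. For the second, keep the term $k=1$ of the series in the statement, bound the others by $(\phi/2)^k$, and sum.
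\end{proof}

\subsection{Upper bound}

Here it is enough to take second moments in \eqref{eq:two}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $a>1$, the function $\frac12\sum_\pm(a\pm z)^{-2}$ is even and convex on $[-1,1]$. It is thus smallest at $z=0$ and largest at $z=1$. Using this with $a=2$ and $a=3$, we get
\begin{align*}
\frac12\sum_\pm\Big(\frac z{2\pm z}\Big)^2&\le\frac59z^2,\\
\frac12\sum_\pm\Big(\frac{3z\pm1}{3\pm z}\Big)^2
&=1-\frac12\sum_\pm\frac{8(1-z^2)}{(3\pm z)^2}\le\frac{1+8z^2}9.
\end{align*}
In \eqref{eq:two}, the variable $z=\tau_1'-\tau_2'$ has the same distribution as $Z$. So
\[
9R\le5(1-p)R+p(1+8R),
\]
which is $(4-3p)R\le p$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

For i.i.d.\ transmissions with strongly connected usable edges, exponential convergence of push-sum follows from two facts: no weight is ever created, and every node has a chance of reaching all the others in $n-1$ steps. The contraction bound is linear in the shares of the total weight, so these shares never have to be estimated.

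The explicit rate obtained here is exponentially small in $n$, and the argument does not recover the sharp rate of \cite{GG}. For two symmetric nodes and small $p$, the bounds place $R$ between $p/18+O(p^2)$ and $p/4+O(p^2)$. It would be interesting to close this gap, and to see whether the second moment argument extends to larger networks.

\begin{thebibliography}{99}

\bibitem{KDG}
D.~Kempe, A.~Dobra, and J.~Gehrke, ``Gossip-based computation of aggregate information,'' in \emph{Proc. 44th IEEE Symposium on Foundations of Computer Science}, pp.~482--491, 2003.

\bibitem{BBTTV}
F.~B\'en\'ezit, V.~Blondel, P.~Thiran, J.~Tsitsiklis, and M.~Vetterli, ``Weighted gossip: Distributed averaging using non-doubly stochastic matrices,'' in \emph{Proc. IEEE International Symposium on Information Theory}, pp.~1753--1757, 2010.

\bibitem{VHD}
N.~H. Vaidya, C.~N. Hadjicostis, and A.~D. Dom\'inguez-Garc\'ia, ``Distributed algorithms for consensus and coordination in the presence of packet-dropping communication links, Part II: Coefficients of ergodicity analysis approach,'' arXiv:1109.6392, 2011.

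\bibitem{GH}
B.~Gerencs\'er and J.~M. Hendrickx, ``Push sum with transmission failures,'' \emph{IEEE Transactions on Automatic Control}, vol.~64, no.~3, pp.~1019--1033, 2019. Theorem numbers refer to arXiv:1504.08193.

\bibitem{Bir}
G.~Birkhoff, ``Extensions of Jentzsch's theorem,'' \emph{Transactions of the American Mathematical Society}, vol.~85, pp.~219--227, 1957.

\bibitem{EN}
S.~P. Eveson and R.~D. Nussbaum, ``An elementary proof of the Birkhoff--Hopf theorem,'' \emph{Mathematical Proceedings of the Cambridge Philosophical Society}, vol.~117, pp.~31--55, 1995.

\bibitem{Hen}
H.~Hennion, ``Limit theorems for products of positive random matrices,'' \emph{Annals of Probability}, vol.~25, no.~4, pp.~1545--1587, 1997.

\bibitem{CDM}
C.~Cuny, J.~Dedecker, and F.~Merlev\`ede, ``Limit theorems for iid products of positive matrices,'' arXiv:2301.02100, 2023.

\bibitem{GG}
B.~Gerencs\'er and L.~Gerencs\'er, ``Tight bounds on the convergence rate of generalized ratio consensus algorithms,'' arXiv:1901.11374, 2019.

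\bibitem{GS}
B.~Gerencs\'er and L.~Szemer\'edi, ``Convergence rate analysis of ratio consensus algorithms with column-allowable matrices,'' arXiv:2605.28455, 2026.

\bibitem{CN}
H.~Cohn and O.~Nerman, ``On products of nonnegative matrices,'' \emph{Annals of Probability}, vol.~18, no.~4, pp.~1806--1815, 1990.

\bibitem{CL}
P.~Chigansky and R.~Liptser, ``Stability of nonlinear filters in nonmixing case,'' \emph{Annals of Applied Probability}, vol.~14, no.~4, pp.~2038--2056, 2004.

\end{thebibliography}

\end{document}
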